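\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,threeparttable}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{The Number of Adaptive Linear Measurements\\ Needed to Estimate Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noiseless, randomized, adaptive linear measurements are needed to estimate the number $d\le D$ of nonzero entries of an arbitrary real vector within a factor $e^{\eps}$, with failure probability $\delta\le 1/3$. Let $z$ be the two-sided standard normal quantile of $\delta$, and let $k=z^2/\eps^2$. When $\eps\to0$ and $D/k\to\infty$, the optimal worst-case number of measurements is
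$\log_2\log_2 D+(1+o(1))k$.
The same lower bound holds over every finite field and for group testing. For all $\eps\le1$ and $D\ge Ck$, with $C$ an absolute constant, the optimum in each of these models is $\Theta(\log\log D+\eps^{-2}\log(1/\delta))$. We also show that with $r\le\log\log D$ rounds of adaptivity, $\delta=1/3$ and $D\ge C\eps^{-3}$, the optimum over $\R$ and for group testing is $\Theta(\eps^{-2}+r(\eps^{-2}\log D)^{1/r})$. The lower bounds come from a reduction showing that, on suitable inputs, a linear measurement reveals no more than the position of the first occupied cell in a list.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bfx\in\F^n$ be an unknown vector with $d$ nonzero entries, where $d$ is at most a known bound $D$. We would like to estimate $d$ from the results
\begin{equation}\label{eq:meas}
\bfb=M\odot\bfx
\end{equation}
of $m$ measurements, one for each row of $M$. In compressed sensing, $\odot$ is matrix multiplication over $\F=\R$ or over a finite field $\F_q$. In group testing, $\bfx$ and $M$ are binary and each result is the OR of the entries that the row selects. An estimate $\hat d$ is acceptable if
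\begin{equation}\label{eq:crit}
e^{-\eps}d\le \hat d\le e^{\eps}d .
\end{equation}
Recovery algorithms usually take the sparsity as an input, so such an estimate is a natural first step towards identifying $\bfx$.

Agarwal, Flodin and Mazumdar \cite{AFM} treated these three models together for a fixed matrix that must work for every $\bfx$. They showed that $\Theta(D)$ measurements are then needed over $\R$, which is of the same order as the cost of recovery. Adaptivity alone does not help: after fewer than $D$ zero results, some nonzero vector on the first $D$ coordinates is still indistinguishable from $\mathbf 0$. Deterministic adaptive group testing is also expensive \cite{BH}. At the end of \cite{AFM} it is observed that adaptivity and randomness together change the picture. A real measurement with random coefficients can play the role of a group test, and so a doubly logarithmic number of measurements is enough.

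That scheme keeps one bit of each real number that it observes, and one may ask whether the remaining bits would allow much more. There is reason to think so. One real measurement recovers a binary vector completely. If the ratio of the largest to the smallest nonzero magnitude has any known bound, then a constant number of measurements gives a constant factor estimate (see \cite{CDIM} and the remark that ends this paper). We show that for arbitrary real vectors the gain is at most a constant factor, and we find the optimum. Let $\delta\le1/3$ be the allowed probability of violating \eqref{eq:crit}, and define $z$ and $k$ by
\begin{equation}\label{eq:k}
\Prob(|\mathcal N(0,1)|>z)=\delta,\qquad k=z^2/\eps^2 .
\end{equation}
Our main result is that, when $\eps\to0$ and $D/k\to\infty$, the least number of adaptive real measurements is
\begin{equation}\label{eq:main}
\log_2\log_2D+(1+o(1))\,k .
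\end{equation}
The first term is the cost of a binary search for the order of magnitude of $d$. The second is the number of nonzero entries that one must meet when estimating their frequency by sampling coordinates at random \cite{Hal}. Neither cost can be reduced, and the same measurements cannot pay for both.

The closest earlier results concern group testing. Falahatgar et al.\ \cite{FJOPS} estimate $d$ with $2\log\log d+O(\eps^{-2}\log(1/\delta))$ adaptive tests in expectation. Bshouty et al.\ \cite{BBHHKS} improve the first term, and give a lower bound in which the dependence on the accuracy is $\Omega(\eps^{-1}\log(1/\delta))$. Without adaptivity, $\Theta(\log n)$ tests are necessary and sufficient for a constant factor estimate when $D=n$ \cite{BCHHO}. For group testing and for a fixed finite field, an $\Omega(\eps^{-2})$ bound can also be deduced from the communication complexity of Gap-Hamming distance \cite{CR}. That deduction counts the bits in a result, so it loses a factor $\log q$ over $\F_q$ and gives nothing over $\R$.

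Lower bounds for adaptive real measurements are known for recovery in the presence of noise \cite{ACD,PW}. In particular, Price and Woodruff \cite{PW} prove bounds of the forms $\Omega(\log\log n)$ and $\Omega(r\log^{1/r}n)$ for $r$ rounds. In that setting the noise limits the information in each result. Here the vector is exactly sparse and the results are exact, and we are not aware of an earlier lower bound for randomized adaptive real measurements that grows with $D$ or with $1/\eps$.

In Section~\ref{sec:reduction} we show that, on inputs with widely separated magnitudes, each measurement can be simulated by scanning a list of independently occupied ``cells'' up to the first occupied one. Separated magnitudes and greedy bases were used by Cohen et al.\ \cite{CNSSS} to attack a fixed linear sketch. The added difficulty here is that the rows depend on earlier results, so a scheme can cancel large entries and magnify small ones. In Section~\ref{sec:scales} we use the ranks of submatrices to bound the total number of occupied cells that a scheme can find over all orders of magnitude of $d$. Section~\ref{sec:lower} derives the lower bounds, using geometrically growing blocks of coordinates as in \cite{KNW}. Section~\ref{sec:upper} gives matching schemes, which are assembled from standard parts. Table~\ref{tab} collects the results. All of them count measurements in the worst case, and the leading constant is determined only over $\R$.

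\begin{table}[!t]
\centering
\begin{threeparttable}
\caption{Randomized Adaptive Measurements Needed ($\eps\le 1$, $\delta\le 1/3$)}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $\eps\to0$, $D/k\to\infty$ & $D\ge Ck$ & $r$ rounds$^{*}$\\
\hline
Linear over $\R$ & $=\log\log D+(1+o(1))k$ & $\Theta(\log\log D+k)$ & $\Theta(\eps^{-2}+r(\eps^{-2}\log D)^{1/r})$\\
\hline
Linear over $\F_q$ & $\ge\log\log D+(1-o(1))k$ & $\Theta(\log\log D+k)$ & the same, within a factor $O(\log 2r)$\\
\hline
Group testing & $\ge\log\log D+(1-o(1))k$ & $\Theta(\log\log D+k)$ & $\Theta(\eps^{-2}+r(\eps^{-2}\log D)^{1/r})$\\
\hline
\end{tabular}
\begin{tablenotes}
\footnotesize
\item $^{*}$For $\delta=1/3$, $D\ge C\eps^{-3}$ and $1\le r\le\log\log D$. The constant $C$ and all implied constants are absolute.
\end{tablenotes}
\end{threeparttable}
\end{table}

\section{Preliminaries and Reduction to Scanning Cells}
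\label{sec:reduction}

We use $\log$ for the logarithm to base $2$ and put $[n]=\{1,\dots,n\}$. We always assume $0<\eps\le1$, $0<\delta\le1/3$ and $4\le D\le n$. The quantile in \eqref{eq:k} satisfies $z^2>0.9$ and $z^2=\Theta(\log(1/\delta))$, and $z^2\sim2\ln(1/\delta)$ as $\delta\to0$. We put $\kappa=1-1/q$ over $\F_q$, and $\kappa=1$ in the other two models.

A \emph{scheme} chooses rows $\bfa_1,\dots,\bfa_m$ and then an estimate $\hat d$. Each choice is a measurable function of a random seed and of the results seen so far. The scheme has $r$ \emph{rounds} if its measurements fall into $r$ consecutive batches, where the size and the rows of a batch depend only on the seed and on the results of earlier batches. It is \emph{$(\eps,\delta)$-accurate} if, for every fixed $\bfx$ with $d\le D$, the estimate satisfies \eqref{eq:crit} with probability at least $1-\delta$.

A real row with independent Gaussian entries on a set $S$, and zeros elsewhere, almost surely gives a nonzero result exactly when $S$ meets the support of $\bfx$. As observed in \cite{AFM}, a group testing scheme therefore yields a real scheme, with the same accuracy, rounds and number of measurements. So it is enough to prove our lower bounds for linear measurements over $\R$ and $\F_q$.

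The hard inputs have the following form. Fix an integer $V\ge2$ and positive numbers $\sigma_1,\dots,\sigma_n$, called \emph{scales}. A \emph{cell} is a pair $c=(i,v)\in[n]\times[V]$, and $i$ is its coordinate. Put $s_c=\sigma_iV^{-v}$ over $\R$ and $s_c=1$ over $\F_q$. Each cell $c$ is \emph{occupied} independently with some probability $p_c\le1/V$, and $\Omega$ is the set of occupied cells. By a \emph{standard value} we mean a standard Gaussian over $\R$ and a uniform element over $\F_q$. With independent standard values $g_c$, set
\begin{equation}\label{eq:input}
x_i=\sum_{v:\,(i,v)\in\Omega}s_{(i,v)}\,g_{(i,v)} .
\end{equation}

We now define the \emph{simulated run} of a scheme on $\Omega$, which supplies results to the scheme without using the values $g_c$. It maintains occupied cells $c_1,\dots,c_\rho$, called \emph{pivots}, and rows $\bfe_1,\dots,\bfe_\rho\in\F^n$. The row $\bfe_j$ is nonzero at the coordinate of $c_j$ and zero at the coordinates of $c_1,\dots,c_{j-1}$. Each $\bfe_j$ has already been assigned a result. A new row $\bfa$ is handled in three steps.
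\begin{enumerate}
\item Write $\bfa=\bfe+\sum_{j\le\rho}\lambda_j\bfe_j$, where the \emph{reduced row} $\bfe$ vanishes at the coordinates of all pivots. By triangularity this can be done in exactly one way.
\item List the cells $(i,v)$ with $e_i\ne0$. Over $\R$, order them by decreasing \emph{magnitude} $|e_i|s_{(i,v)}$, breaking ties lexicographically. Over $\F_q$, order them lexicographically. Inspect the cells in this order until an occupied one is found.
\item If none is found, assign the result $0$ to $\bfe$. If $c=(i,v)$ is found, append $c$ and $\bfe$ to the pivots and their rows, and assign to $\bfe$ the result $e_is_c\xi$, where $\xi$ is a fresh standard value. Return to the scheme the result for $\bfa$ obtained by linearity.
\end{enumerate}
Each measurement creates at most one pivot, and every occupied cell that is ever inspected is a pivot. Given the history of the simulated run, the cells not yet inspected are still independently occupied with probabilities $p_c$.

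\begin{lemma}\label{lem:sim}
For all $n,m$ and $\eta>0$ there is a $V$ with the following property. For every scheme with $m$ measurements, all scales, and all probabilities $p_c\le1/V$, the estimate on the input \eqref{eq:input} and the estimate in the simulated run are within $\eta$ in total variation. Over $\F_q$ they have the same distribution.
\end{lemma}

\begin{proof}
Fix the seed. Reduced rows and pivots are functions of $\Omega$ and the past results, so they are defined in the true run as well. We compare the two runs one step at a time, conditionally on $\Omega$. If a reduced row has no pivot, it vanishes on every coordinate with an occupied cell, and its true result is $0$, as in the simulation.

Suppose that $\bfe=\bfe_j$ has the pivot $c_j=(i,v)$. Define $\bff_j\in\F^\Omega$ by
\[
\bff_j(i',v')=\frac{e_{i'}s_{(i',v')}}{e_is_{c_j}} .
\]
The true result for $\bfe$ is $e_is_{c_j}y_j$, where $y_j=\ip{\bff_j}{\bfg}$ and $\bfg=(g_c)_{c\in\Omega}$. We must compare the conditional law of $y_j$, given the past, with that of a standard value. By triangularity $\bff_1,\dots,\bff_j$ are linearly independent. Over $\F_q$, the vector $\bfg$ is conditionally uniform on the affine space determined by $y_1,\dots,y_{j-1}$. Hence $y_j$ is uniform, and the lemma follows in this case.

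Over $\R$, let $\tau$ be the magnitude of the pivot. Say that there is a \emph{near tie} if another occupied cell of the list has magnitude in $(\tau/V,\tau]$. Each coordinate has at most one cell in this range. Earlier pivots are not on the list, so each such cell is either known to be empty or not yet inspected. Thus the simulated run has a near tie with probability at most $mn/V$.

If there is no near tie, every other occupied cell has magnitude at most $\tau/V$. The magnitudes within a coordinate form a geometric sequence of ratio $1/V$, so
\begin{equation}\label{eq:nearunit}
\|\bff_j-\mathbf 1_{c_j}\|_2^2\le 2n/V^2 .
\end{equation}
By induction on the number of steps, the component of $\bfg$ orthogonal to $\bff_1,\dots,\bff_{j-1}$ is, given the past, a standard Gaussian vector in their orthogonal complement. Let $Q$ be the Gram matrix of these vectors, let $\mathbf h=(\ip{\bff_l}{\bff_j})_{l<j}$, and let $\mathbf y=(y_l)_{l<j}$. Then $y_j$ is conditionally Gaussian, with mean $\mathbf h^{T}Q^{-1}\mathbf y$ and variance $\|\bff_j\|_2^2-\mathbf h^{T}Q^{-1}\mathbf h$.

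Fix $T>0$, and suppose that there has been no near tie up to and including this step and that $\|\mathbf y\|_\infty\le T$. The pivots are distinct, so \eqref{eq:nearunit} shows that the mean tends to $0$ and the variance to $1$ as $V\to\infty$, at a rate depending only on $n,m,T$. Hence $y_j$ is within some $\eta'(n,m,T,V)\to0$ of a standard Gaussian in total variation.

Couple the two runs optimally at each step for as long as they agree. They separate with probability at most
\[
m\,\eta'(n,m,T,V)+mn/V+m\,\Prob(|\mathcal N(0,1)|>T).
\]
Choosing first $T$ and then $V$ makes this less than $\eta$.
\end{proof}

It is important that $V$ does not depend on the scales. We are free to choose them afterwards, against the given scheme.

\section{Counting Pivots Across Orders of Magnitude}
\label{sec:scales}

Let $B_1,\dots,B_L$ be consecutive disjoint intervals of $[n]$, in increasing order, which we call blocks. Occupy the cells of these blocks independently with a common probability $p\le1/V$, and let $\Omega_\ell$ be the set of occupied cells in $B_1\cup\dots\cup B_\ell$. Write $R_\ell$ for the simulated run on $\Omega_\ell$, and $N_\ell$ for the number of its pivots that lie in the last nonempty block $B_\ell$. A scheme will need many such pivots for every $\ell$. We show that the total available to it is small.

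The \emph{pattern} of a run with $r$ rounds is the vector $(\rho_1,\dots,\rho_r)$, where $\rho_i$ is the number of pivots created in round $i$. A set $\cP\subseteq\mathbb Z_{\ge0}^r$ is \emph{down-closed} if it contains every nonnegative integer vector that is coordinatewise at most one of its elements.

\begin{lemma}\label{lem:count}
Suppose that every pattern of a scheme lies in a finite down-closed set $\cP$. For any $V$ and $p$, the scales can be chosen so that
\[
\sum_{\ell=1}^L\E N_\ell\le|\cP| .
\]
In particular, for a scheme with $m$ measurements the sum can be made at most $2^m$. If the scheme has $r$ rounds, it can be made at most $\binom{m+r}{r}$.
\end{lemma}

\begin{proof}
Couple $R_0,R_1,\dots,R_L$ by using the same occupied cells, the same seed, and the same value $\xi$ at the $t$th measurement for each $t$. Here $\Omega_0$ is empty.

\emph{Choice of scales.} Give all coordinates of $B_\ell$ one scale $\sigma^{(\ell)}$, starting with $\sigma^{(1)}=1$. The rows, pivots and results of $R_{\ell-1}$ do not depend on where empty cells stand in the lists. They therefore depend only on the scales of the blocks before $B_\ell$.

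Let $A$ be the matrix of rows used in $R_{\ell-1}$. Over all possible sequences of pivots, only finitely many reduced rows can be derived from $A$. Call $\ell$ \emph{good} if, in the list of each of these reduced rows, all cells of earlier blocks precede all cells of $B_\ell$. Over $\F_q$ this always holds. Over $\R$, let $\Lambda<\infty$ bound the ratio of the absolute values of any two nonzero entries in any one of these rows. Then $\ell$ is good whenever
\[
\Lambda\,\sigma^{(\ell)}<V^{-V}\min_{j<\ell}\sigma^{(j)} .
\]
The random variable $\Lambda$ does not depend on $\sigma^{(\ell)}$. So we may choose $\sigma^{(\ell)}$ small enough that $\ell$ is good with probability at least $1-1/(2L|\cP|)$.

\emph{Comparison of consecutive runs.} Number the elements of $\cP$ from $0$ to $|\cP|-1$ in lexicographic order. Let $\Phi_\ell$ be the number of the pattern of $R_\ell$. We claim that
\begin{equation}\label{eq:pot}
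N_\ell\le\Phi_\ell-\Phi_{\ell-1}\qquad\text{if $\ell$ is good.}
\end{equation}
The runs $R_{\ell-1}$ and $R_\ell$ agree until the latter first finds a pivot in $B_\ell$. If it never does, both sides of \eqref{eq:pot} are zero. Otherwise, suppose that this happens in round $i$, and that $R_\ell$ finds $h\ge1$ pivots in $B_\ell$ during that round. The two runs use the same rows in rounds $1,\dots,i$. Restrict these rows to the coordinates of the cells of $\Omega_{\ell-1}$, and call the resulting matrix $A'$.

In either run, the reduced rows of rounds $1,\dots,i$, restricted in the same way, span the row space of $A'$. A reduced row without a pivot restricts to zero. So does one whose pivot is in $B_\ell$, because $\ell$ is good. The other reduced rows have independent restrictions, by triangularity. Thus each run has exactly $\operatorname{rank}A'$ pivots outside $B_\ell$ at the end of round $i$. If $\rho$ and $\rho'$ are the patterns of $R_{\ell-1}$ and $R_\ell$, it follows that
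\[
\rho'_j=\rho_j\quad(j<i),\qquad \rho'_i=\rho_i+h .
\]
Move from $\rho$ to $(\rho_1,\dots,\rho_{i-1},\rho_i+1,0,\dots,0)$, and from there to $\rho'$ by raising one coordinate by $1$ at a time. Every move is a lexicographic increase, and it stays in $\cP$ because $\cP$ is down-closed. The number of moves is $h+\sum_{j>i}\rho'_j\ge N_\ell$. This proves \eqref{eq:pot}.

If $\ell$ is not good, we still have $N_\ell\le\Phi_\ell-\Phi_{\ell-1}+2|\cP|$, since a down-closed set has more elements than the coordinate sum of any one of them. Taking expectations and summing gives $\sum_\ell\E N_\ell\le\E\Phi_L+1\le|\cP|$.

For the last two statements, regard each measurement as its own round and take $\cP=\{0,1\}^m$, or take $\cP=\{\rho\in\mathbb Z_{\ge0}^r:\sum_i\rho_i\le m\}$.
\end{proof}

\section{Lower Bounds for Adaptive Approximation}
\label{sec:lower}

Fix an $(\eps,\delta)$-accurate scheme. Let $G$ be an integer with $G\ge G_0$ and $G^8\le D/k$, where $G_0$ is a sufficiently large absolute constant. Take blocks of sizes $|B_\ell|=G^{\ell+2}\lceil k\rceil$, and let $L$ be the largest number of them with total size at most $D$. The first $\ell$ blocks have total size at most $G^{\ell+3}k$, so
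\begin{equation}\label{eq:L}
L\ge\frac{\log(D/k)}{\log G}-4\ge\frac{\log(D/k)}{2\log G}.
\end{equation}
Choose $V$ by Lemma~\ref{lem:sim} with $\eta=\delta/G$, and put
\[
\mu_0=1/G,\qquad \beta=2\eps\,(1+2/\sqrt G)\le3\eps .
\]
We say that a block has \emph{intensity} $\mu$ if each of its cells is occupied with probability $1-e^{-\mu/V}$. For $e^{-4}\mu_0\le\mu\le\mu_0$, let $H(\ell,\mu)$ be the distribution in which $B_1,\dots,B_{\ell-1}$ have intensity $\mu_0$, the block $B_\ell$ has intensity $\mu$, and all other cells are empty.

\begin{lemma}\label{lem:window}
There are intervals $W(\ell,\mu)$ such that, for any scales, the simulated run under $H(\ell,\mu)$ outputs an estimate in $W(\ell,\mu)$ with probability at least $1-\delta(1+2/G)$. If $\ln(\mu/\mu')\ge\beta$, then $W(\ell,\mu)$ and $W(\ell,\mu')$ are disjoint.
\end{lemma}

\begin{proof}
The entries of \eqref{eq:input} are independent, and at most $D$ of them are nonzero. The mean of $d$ is
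\[
w(\mu)=\kappa\Big[(1-e^{-\mu_0})\sum_{j<\ell}|B_j|+(1-e^{-\mu})|B_\ell|\Big]\ge\frac{\mu|B_\ell|}{4}\ge\frac{G^2k}{220}.
\]
By the Chernoff bound,
\[
\Prob\Big(|d-w(\mu)|>\frac{\eps\,w(\mu)}{2\sqrt G}\Big)\le2\exp\Big(-\frac{\eps^2w(\mu)}{12G}\Big)\le2\exp\Big(-\frac{Gz^2}{2640}\Big)\le\frac\delta G ,
\]
where the last step uses $z^2=\Omega(\log(1/\delta))$ and $G\ge G_0$. Outside this event $|\ln(d/w(\mu))|\le\eps/\sqrt G$. Let $W(\ell,\mu)$ be the set of $y>0$ with $|\ln(y/w(\mu))|\le\eps(1+1/\sqrt G)$. The first claim follows from the accuracy of the scheme and Lemma~\ref{lem:sim}.

Since $\sum_{j<\ell}|B_j|\le|B_\ell|/(G-1)$ and $\mu_0/\mu\le e^4$, we have
\[
\frac{\mu w'(\mu)}{w(\mu)}\ge\frac{e^{-1/G}}{1+e^4/(G-1)}\ge1-\frac{56}{G}.
\]
So $\ln(\mu/\mu')\ge\beta$ implies $\ln(w(\mu)/w(\mu'))\ge\beta(1-56/G)$. For $G\ge G_0$ this exceeds $2\eps(1+1/\sqrt G)$, which gives the second claim.
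\end{proof}

We first obtain bounds of the right order for all $\eps$ and $\delta$, and for any number of rounds.

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that the following holds over $\R$, over every $\F_q$, and for group testing. If $D\ge Ck$, then an $(\eps,\delta)$-accurate scheme with $m$ measurements and $r$ rounds satisfies
\begin{equation}\label{eq:three}
m\ge ck,\qquad \min\Big\{2^m,\binom{m+r}{r}\Big\}\ge ck\log\frac Dk .
\end{equation}
Consequently $m=\Omega(\log\log D+k)$. If $r\le\log\log D$, then also $m=\Omega\big(r\,(k\log(D/k))^{1/r}\big)$.
\end{theorem}

\begin{proof}
Take $G=G_0$ and $C=G_0^8$. Fix any scales and any $\ell\le L$. The \emph{record} of a simulated run consists of the seed, the values $\xi$, the status of all cells outside $B_\ell$, and the status of the inspected cells of $B_\ell$. It determines the estimate. Let $P$ and $P'$ be its laws under $H(\ell,\mu_0)$ and $H(\ell,e^{-\beta}\mu_0)$. Write $\kl(a,b)$ for the Kullback--Leibler divergence between Bernoulli laws. With $\delta'=\delta(1+2/G)\le0.34$, Lemma~\ref{lem:window} and data processing give
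\[
\mathrm{KL}(P\|P')\ge\kl(1-\delta',\delta')=\Omega(\log(1/\delta)).
\]

Let $p$ and $p'$ be the two probabilities that a cell of $B_\ell$ is occupied, and let $I$ be the number of distinct cells of $B_\ell$ that are inspected. The status of a newly inspected cell is independent of the past. So the chain rule gives $\mathrm{KL}(P\|P')=\kl(p,p')\,\E_PI$, and for the same reason $\E_PN_\ell=p\,\E_PI$. By concavity $e^{-\beta}p\le p'\le p\le1/2$, and hence
\[
\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le2e^{\beta}\beta^2p=O(\eps^2p).
\]
Therefore $\E_PN_\ell=\Omega(\eps^{-2}\log(1/\delta))=\Omega(k)$. As $N_\ell\le m$, this is the first inequality of \eqref{eq:three}. It holds for every $\ell$ and all scales, so Lemma~\ref{lem:count} and \eqref{eq:L} give the second.

Put $X=ck\log(D/k)$. Since $X=\Omega(\log D)$, we have $m\ge\log\log D-O(1)$. Together with $m\ge ck$ this gives $m=\Omega(\log\log D+k)$. Finally, $\binom{m+r}{r}\le(e(m+r)/r)^r$ gives $m+r\ge rX^{1/r}/e$. If $r\le\log\log D$ then $r=O(m)$, and the last claim follows.
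\end{proof}

To show that the two costs add, we find a block about which the first $\log\log D-o(k)$ measurements reveal almost nothing. Each later measurement is then worth at most one exponentially distributed sample.

\begin{theorem}\label{thm:sharp}
Let the parameters vary so that $\eps\to0$ and $D/k\to\infty$, with $\delta\le1/3$, $n\ge D$ and $q$ otherwise arbitrary. Over $\R$, over $\F_q$, and for group testing, every $(\eps,\delta)$-accurate scheme has
\[
m\ge\log\log D+(1-o(1))\,k .
\]
\end{theorem}

\begin{proof}
Take $G=\lfloor\min\{\eps^{-1/2},(D/k)^{1/8}\}\rfloor$, which tends to infinity, and let
\[
t=\max\{0,\lfloor\log(L\delta/G)\rfloor\}.
\]
We have $\log D\le(1+\log k)\log(D/k)$, while $\log G=o(k)$ and $\log(1/\delta)=O(\eps^2k)=o(k)$. So \eqref{eq:L} gives
\begin{equation}\label{eq:t}
t\ge\log\log D-o(k).
\end{equation}
If $m<t$, pad the scheme with zero rows to length $t$ before choosing $V$. We will prove $m-t\ge(1-o(1))k$, which also shows that no padding took place.

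Apply Lemma~\ref{lem:count} to the first $t$ measurements, with all blocks at intensity $\mu_0$. It gives scales and an index $\ell$ such that, under $H(\ell,\mu_0)$, these measurements find a pivot in $B_\ell$ with probability at most $2^t/L\le\delta/G$. (If $t=0$, that probability is zero for any scales and any $\ell$.) The bound $\delta/G$ also holds under $H(\ell,\mu)$ for $\mu\le\mu_0$. Indeed, this distribution is obtained by emptying some cells of $B_\ell$, which does not change a run that has found no pivot there.

Let $\mu_j=e^{-j\beta}\mu_0$ for $0\le j<G$. These intensities are in the allowed range, since $G\beta\le3$. Put $K=m-t+1$. Suppose that we are given independent exponential variables $E_1,\dots,E_K$ of rate $\mu_j$, with $j$ unknown. We can use the scheme to identify $j$, as follows.

The integers $\lceil VE_1\rceil,\dots,\lceil VE_K\rceil$ are geometric with success probability $1-e^{-\mu_j/V}$. Read as gaps between successes, they define a sequence of independent bits up to its $K$th one. Perform the simulated run, drawing the cells outside $B_\ell$ from their known law and assigning these bits to the cells of $B_\ell$ in order of first inspection. Give up if the $K$th one is used. Until then the run has its law under $H(\ell,\mu_j)$. Giving up requires more than $m-t$ pivots in $B_\ell$, and so has probability at most $\delta/G$. Otherwise, report the index $j'$ for which $W(\ell,\mu_{j'})$ contains the estimate. By Lemma~\ref{lem:window}, for every $j$ this test fails with probability at most $\delta(1+3/G)$.

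Let $f_j$ be the joint density of $E_1,\dots,E_K$ at rate $\mu_j$. The failure probabilities of any test sum to at least
\[
\int\Big(\sum_jf_j-\max_jf_j\Big)\ge\sum_{j=0}^{G-2}\int\min\{f_j,f_{j+1}\}.
\]
The inequality holds pointwise: charge each adjacent pair to its member that is farther from a maximizing index. By scaling, all integrals on the right have a common value $\omega_K$. It follows that
\begin{equation}\label{eq:overlap}
\omega_K\le\frac{G+3}{G-1}\,\delta=(1+o(1))\,\delta .
\end{equation}
Let $\Gamma_K$ be a sum of $K$ independent exponentials of rate $1$. Comparing the densities at rates $1$ and $e^{-\beta}$ gives
\[
\omega_K=\Prob\Big(\Gamma_K>\frac{K\beta}{1-e^{-\beta}}\Big)+\Prob\Big(\Gamma_K\le\frac{K\beta}{e^{\beta}-1}\Big).
\]
Since $\beta=(2+o(1))\eps$, the two thresholds are $K\pm(1+o(1))\eps K$.

Suppose that $K\le(1-\gamma)k$ along a subsequence, for a fixed $\gamma\in(0,1)$. Extra samples cannot decrease total variation distance, so $\omega_K$ is nonincreasing in $K$. Thus \eqref{eq:overlap} holds with $K=\lceil(1-\gamma)k\rceil$, and for this $K$ the thresholds are $K\pm(\sqrt{1-\gamma}+o(1))z\sqrt K$. Pass to a further subsequence on which $z$ converges or tends to infinity.

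If $z\to z_0<\infty$, the central limit theorem gives $\omega_K\to\Prob(|\mathcal N(0,1)|>\sqrt{1-\gamma}\,z_0)$, which is larger than $\lim\delta$. If $z\to\infty$, we use the moderate deviation principle \cite[Theorem~3.7.1]{DZ}, by which $\ln\Prob(\Gamma_K>K+y\sqrt K)\sim-y^2/2$ whenever $y\to\infty$ and $y=o(\sqrt K)$. It applies because $z/\sqrt K=O(\eps)$. It gives $\ln\omega_K\ge-(1-\gamma+o(1))z^2/2$, whereas $\ln\delta\sim-z^2/2$. Both cases contradict \eqref{eq:overlap}. Hence $K\ge(1-o(1))k$, and the theorem follows from \eqref{eq:t}.
\end{proof}

\section{Adaptive Approximation by Random Tests}
\label{sec:upper}

To \emph{test} a set $S\subseteq[n]$ means to measure with a row that has independent standard values on $S$ and zeros elsewhere, or to make the group test on $S$. The result is zero if $S$ misses the support of $\bfx$, and otherwise is nonzero with probability $\kappa\ge1/2$. A \emph{test of rate $u$} uses a fresh set containing each coordinate independently with probability $1-e^{-u}$. It is nonzero with probability $\kappa(1-e^{-ud})$. The next lemma is in the spirit of the group testing schemes of \cite{FJOPS,BBHHKS}; we include the proof to cover all three models with a worst-case count.

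\begin{lemma}\label{lem:refine}
In each of the three models, the following hold.
\begin{itemize}
\item[i)] If $d$ is within a constant factor of a known $d_0>0$, then $O(\eps^{-2}\log(1/\delta))$ non-adaptive tests of rate $1/d_0$ give an estimate satisfying \eqref{eq:crit} with probability at least $1-\delta$.
\item[ii)] If $d_0\le d\le2^Nd_0$ for a known $d_0>0$ and a known integer $N\ge1$, then $O(\log N+\eps^{-2}\log(1/\delta))$ adaptive tests do so.
\end{itemize}
\end{lemma}

\begin{proof}
For i), the derivative of $\kappa(1-e^{-d/d_0})$ with respect to $\ln d$ is bounded below by a positive constant on the given range. Output the point of the range whose probability is closest to the observed fraction of nonzero results, and apply Hoeffding's inequality.

For ii) we use noisy binary search \cite{FRPU}. It locates a number among $N$ ordered thresholds with probability $1-\delta$ using $O(\log(N/\delta))$ comparisons, provided that each comparison is independently correct with probability at least $2/3$. Let $T_j=4^jd_0$ for $0\le j\le N+2$. A constant number of tests of rate $1/T_j$ gives such a comparison of $d$ with $T_j$, unless $T_j/2<d<2T_j$. There is at most one such exceptional $j$.

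Search separately in each of the three residue classes of $j$ modulo $3$, with failure probability $\delta/4$, and take from each search a threshold adjacent to the position found. Two classes contain no exception. So with probability at least $1-\delta/2$, the median of the three thresholds is within a factor $64$ of $d$. Now apply i) with failure probability $\delta/2$.
\end{proof}

\begin{theorem}\label{thm:theta}
If $D\ge Ck$, then over $\R$, over every $\F_q$, and for group testing, the least number of measurements of an $(\eps,\delta)$-accurate scheme is $\Theta(\log\log D+\eps^{-2}\log(1/\delta))$, with absolute implied constants.
\end{theorem}

\begin{proof}
Test $[n]$ a total of $\lceil\log(2/\delta)\rceil$ times, and output $0$ if all results are zero. Otherwise apply Lemma~\ref{lem:refine} ii) with $d_0=1$, $N=\lceil\log D\rceil$ and failure probability $\delta/2$. The lower bound is Theorem~\ref{thm:order}.
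\end{proof}

For the remaining two results we search a nested family of random sets, following an idea that goes back to approximate counting \cite{Sto}. Draw independent uniform $U_1,\dots,U_n\in[0,1]$, and let $S_j=\{i:U_i\le2^{-j}\}$ for $0\le j\le\lceil\log D\rceil$. For $\bfx\neq\mathbf 0$, let $J$ be the largest $j$ such that $S_j$ meets the support. Let $U$ be the least $U_i$ on the support, and let $A\ge1$. If $2^J>Ad$ then $U<1/(Ad)$, and if $2^J<d/A$ then $U>A/(2d)$. Therefore
\begin{equation}\label{eq:J}
\Prob\big(2^J\notin[d/A,\,Ad]\big)\le1/A+e^{-A/2}\le3/A .
\end{equation}

\begin{theorem}\label{thm:main}
Let the parameters vary so that $\eps\to0$ and $D/k\to\infty$, with $\delta\le1/3$ and $n\ge D$ otherwise arbitrary. The least number of real linear measurements of an $(\eps,\delta)$-accurate scheme is
\[
\log\log D+(1+o(1))\,\frac{z^2}{\eps^2}.
\]
\end{theorem}

\begin{proof}
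The lower bound is Theorem~\ref{thm:sharp}. For the upper bound fix $\gamma>0$.

\noindent\textbf{Construction:} Test $[n]$ once, and output $0$ if the result is zero. Otherwise proceed in three stages.
\begin{enumerate}
\item Find $J$ by binary search. Tests over $\R$ are almost surely correct, so this takes $\log\log D+O(1)$ measurements.
\item By \eqref{eq:J} with $A=6/(\eps\delta)$, we now know a range $[d_0,A^2d_0]$ that contains $d$ except with probability $\eps\delta/2$. Apply Lemma~\ref{lem:refine} ii) to this range, with accuracy $\sqrt\eps$ and failure probability $\eps\delta/2$, and call the estimate $d_1$. This takes $O(\eps^{-1}\log(1/(\eps\delta)))=o(k)$ measurements.
\item Form a set $S$ by including each coordinate independently with probability $p=\min\{1,(1+\gamma)k/d_1\}$. Test $S$ a total of $K=\lceil(1+2\gamma)k\rceil$ times, keeping the real results. Let $Y$ be the least sparsity of a vector supported in $S$ that produces these $K$ results. Output $\hat d=Y/p$.
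\end{enumerate}

Let $X$ be the number of nonzero entries of $\bfx$ in $S$. Then $Y=\min\{X,K\}$ almost surely, by a standard property of Gaussian measurements (see \cite{MSW}). Indeed, $Y\le\min\{X,K\}$ is clear. Suppose that $T\subseteq S$ has fewer than $K$ elements and omits a coordinate $i\in S$ with $x_i\ne0$. Given all columns but the $i$th, the vector of results is a nondegenerate Gaussian in $\R^K$. So it almost surely lies outside the span of the columns in $T$. There are finitely many such $T$, which gives $Y\ge\min\{X,K\}$.

Condition on any outcome of the first two stages with $|\ln(d_1/d)|\le\sqrt\eps$. If $p=1$, then $d<K$ for small $\eps$ and the output is exact. Otherwise $X$ is binomial with mean $\nu=pd=(1+\gamma+o(1))k$ and variance at most $\nu$. Since $e^\eps\nu<K$ for small $\eps$, the last stage fails with probability at most
\[
\pi=\Prob\big(|X-\nu|>(1-e^{-\eps})\nu\big),\qquad\text{where }(1-e^{-\eps})\nu=(\sqrt{1+\gamma}+o(1))\,z\sqrt\nu .
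\]

Take the worst $d$ and $d_1$ for each choice of parameters. We claim that eventually $\pi\le(1-\eps)\delta$. If not, pass to a subsequence on which this fails and on which $z$ and the variance of $X$ each converge or tend to infinity. If $z\to\infty$, Bernstein's inequality gives $\pi\le2\exp(-(1+\gamma-o(1))z^2/2)=o(\delta)$. If $z\to z_0<\infty$, then
\[
\limsup\pi\le\Prob\big(|\mathcal N(0,1)|>\sqrt{1+\gamma}\,z_0\big)<\lim\delta ,
\]
by the central limit theorem when the variance tends to infinity, and by Chebyshev's inequality when it is bounded. Either case is a contradiction.

Thus the scheme is eventually $(\eps,\delta)$-accurate, and it uses $\log\log D+(1+2\gamma+o(1))k$ measurements. As $\gamma$ is arbitrary, the theorem follows.
\end{proof}

We make no claim that this scheme decodes efficiently, since $Y$ is defined by a search over supports. The schemes of Theorems~\ref{thm:theta} and~\ref{thm:rounds} use only whether each result is zero.

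\begin{theorem}\label{thm:rounds}
Let $\delta=1/3$, $D\ge C\eps^{-3}$ and $1\le r\le\log\log D$. Over $\R$ and for group testing, the least number of measurements of an $(\eps,\delta)$-accurate scheme with $r$ rounds is
\[
\Theta\big(\eps^{-2}+r\,(\eps^{-2}\log D)^{1/r}\big).
\]
Over every $\F_q$ the same lower bound holds, and the upper bound holds with the second term multiplied by $\log 2r$.
\end{theorem}

\begin{proof}
Here $0.9\,\eps^{-2}\le k\le\eps^{-2}$, so $D\ge Ck$ and $\log(D/k)\ge\frac13\log D$. The lower bound is therefore contained in Theorem~\ref{thm:order}.

\noindent\textbf{Construction:} Let $b=\lceil(\eps^{-2}\log D)^{1/r}\rceil$. In each of the first $r-1$ rounds, divide the interval of remaining candidates for $J$ into at most $b$ nearly equal parts, and test $S_j$ for the least index $j$ of each part. Keep the last part whose test is nonzero, or the first part if there is none. This can be wrong only if the test of the part containing $J$ returns zero. That has probability zero over $\R$ and for group testing. Over $\F_q$, repeating each test $O(\log 2r)$ times makes its probability at most $1/(20r)$ in each round.

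By \eqref{eq:J} with $A=30$, we then know a range $[d_0,2^Nd_0]$ with $N=O(1+b^{1-r}\log D)$ that contains $d$ with probability at least $0.85$, provided that $\bfx\ne\mathbf0$. Let $A'$ be a large constant. In the last round, for every integer $j$ with $d_0/A'\le2^j\le2^Nd_0$, make one test of rate $2^{-j}$ and a separate batch of $O(\eps^{-2})$ tests of that rate. Let $j^*$ be the largest $j$ whose single test is nonzero.

Suppose that the range contains $d$. The probability that $2^{j^*}>A'd$ is at most $\sum_{2^j>A'd}d2^{-j}\le2/A'$. Each single test with $d/A'\le2^j\le d$ is nonzero with probability at least $(1-e^{-1})/2$, and there are at least $\lfloor\log A'\rfloor$ of them. So $j^*$ exists and $2^{j^*}$ is within a factor $A'$ of $d$ with probability at least $0.95$. Lemma~\ref{lem:refine} i), applied to the batch for $j^*$, then gives \eqref{eq:crit} with probability at least $0.95$.

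Finally, include five tests of $[n]$ in the last round, and output $0$ if all five are zero. The total failure probability is at most $0.15+0.05+0.05+2^{-5}<1/3$. The last round has $O(N\eps^{-2})=O(\eps^{-2}+b)$ measurements. The earlier rounds have $O(rb)$ in total, or $O(rb\log2r)$ over $\F_q$.
\end{proof}

\vspace{2mm}
\noindent\textbf{Remark: Known Dynamic Range.} The scales in Lemma~\ref{lem:count} depend on the scheme, and over $\R$ this is unavoidable. Suppose that the nonzero entries are known to have absolute values in $[1,W]$. Sort the coordinates by increasing $U_i$, and give the one in position $j$ the coefficient $(4W)^{-j}$. If the first nonzero entry is in position $j$, the absolute value of the result lies between $\frac23(4W)^{-j}$ and $(W+\frac13)(4W)^{-j}$. These intervals are disjoint, so one measurement determines $J$ and replaces the first stage in Theorem~\ref{thm:main}. Then $(1+o(1))k$ measurements suffice as $\eps\to0$, however large $W$ and $D$ are. The term $\log\log D$ in \eqref{eq:main} is thus the price of having no prior bound on the dynamic range.

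\end{document}
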